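\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\tex}{\widetilde{\theta}^{\,\mathrm{ex}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Gaussian Reduction for Paired-Multinomial Data and Its Application to Independent Tests on a Taxonomic Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Paired microbiome counts on a taxonomic tree are often tested node by node, and the $p$-values are then treated as independent. This can fail when the subcompositions of different clades are correlated. This paper studies how far independence can be obtained with no assumption on the dependence between nodes. For $n$ independent bounded vectors with a common mean, a randomized estimator of the mean is constructed that is exponentially close in total variation to a Gaussian vector with a reported covariance. For a tree with $K$ nodes of bounded degree and a fixed small inflation of the covariance, the error is $O\{(n+K)e^{-cn/K}\}$. The order $n/K$ of the exponent cannot be improved for general bounded vectors. The estimator gives null $p$-values that are jointly close to independent uniform variables under any dependence between nodes. For identically distributed subjects with uncorrelated, nondegenerate nodes, no power is lost asymptotically if $K=o(n/\log n)$. If $K=o(\sqrt n)$, the same holds with null $p$-values that are exactly independent and uniform. Both orders are shown to be optimal, on a tree with $K\le n$ binary sibling nodes, for one-sided $p$-values that must be valid for all independent subjects.
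\end{abstract}

\section{Introduction}

A microbiome study with two time points or two body sites produces a pair of count vectors for each subject, organized by a taxonomic tree. The investigator wants to know whether the community has changed and, if so, in which clades. \citet{ShiLi} proposed the paired-multinomial (PairMN) model for such data. It specifies only the first two moments of the latent subcompositions at each node. They computed a Hotelling-type $p$-value at every node, combined the $p$-values by the methods of Fisher and Wilkinson, and selected subtrees by the procedure of \citet{BH}. These steps were justified by the asymptotic independence of the null $p$-values. The same property is used in the tree-based methods of \citet{Tang} and \citet{Hong}.

The argument for independence assumes that different nodes are generated independently given their total counts. This does not follow from the PairMN model at each node, and a factor such as diet can act on many clades at once. If one latent variable drives $K$ sibling nodes and the sequencing is deep, their statistics nearly coincide. Fisher's test applied to $K$ copies of one uniform $p$-value has size tending to $e^{-1}$, whatever its nominal level. Independence can be restored by giving each node its own $n/K$ subjects, but most of the power is then lost. The question is whether it can be restored at no cost, and for how large a tree.

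Existing Gaussian approximations give only part of the answer. Consider $K$-dimensional vectors with bounded coordinates and a well-conditioned covariance. The bound of \citet{Bentkus} covers convex events when $K=o(n^{2/7})$. The Wasserstein bounds of \citet{Zhai} and \citet{EMZ} are of order $K/\sqrt n$ up to logarithms, and they extend to all events once Gaussian noise is added. \citet{CCK} allow much larger $K$, but for rectangles and related sets. In all these results the error decays polynomially in $n$, and the approximating covariance is unknown. For a single bounded mean, procedures that are valid in finite samples and asymptotically efficient are available \citep{RomanoWolf,MTR}, as is a randomized interval with exact coverage \citep{LOOT}. These procedures do not control the joint distribution of many tests.

In this paper, a randomized estimator is constructed whose whole distribution is Gaussian, with a known covariance, up to an error that is exponentially small in $n/K$. It remains accurate for $K=o(n/\log n)$, and the order of the exponent is optimal. A block diagonal choice of the covariance makes the tests at different nodes independent up to this error. A modification makes the null tests exactly independent when $K=o(\sqrt n)$. A matching lower bound is then proved for $K\le n$ binary sibling nodes. If one-sided null $p$-values must be within total variation distance $\delta$ of independent uniform variables for all independent subjects, the best efficiency has order
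\[
\min\Big\{1,\ \frac{n}{K\min\{K,\log(n/\delta)\}}\Big\},
\]
apart from an additive term of order $\delta$.

Several ideas are borrowed. The product $\prod_j(1+\mathrm{i}u^\top Y_j)$ behind the construction is used by \citet{McLeish}. Random weights with prescribed moments appear in the wild bootstrap \citep{Mammen}, and the weights here are obtained by stopping a Brownian motion, as in Skorokhod embedding \citep{Obloj}. Approximating a signed kernel by a Markov kernel is a known way to transform one parametric experiment into another \citep{MaWu,LBP}. Adding noise to a Gaussian vector to make its coordinates independent is the whitening step of \citet{LiFithian}. The main new ingredients are a weight distribution that cancels the higher moments of an unknown law at almost no cost in variance, and the lower bound.

Section \ref{sec:model} reviews the model and introduces the weights. Section \ref{sec:reduction} presents the estimator, and Section \ref{sec:tree} applies it to a taxonomic tree. Section \ref{sec:limit} determines how large the tree can be. Limitations are discussed in Section \ref{sec:discuss}, and the proofs are in the Appendix.

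\section{Paired-Multinomial Data and a Distribution of Subject Weights}\label{sec:model}

\subsection{Paired-multinomial counts with dependent nodes}

Consider $n$ independent subjects and a tree with $K$ internal nodes to be tested. At node $k$, sample $t\in\{1,2\}$ of subject $i$ has a count vector $X_{it}^{(k)}\in\mathbb N^{d_k}$ with total $N_{it}^{(k)}$. In the PairMN model, given the two totals, these vectors are multinomial with latent probabilities $P_{it}^{(k)}$ of mean $\pi_t^{(k)}$. Fix a function $\omega$ with values in $[0,1]$ that vanishes when either total is zero. Let $Y_i^{(k)}$ consist of the first $d_k-1$ coordinates of
\[
\omega\big(N_{i1}^{(k)},N_{i2}^{(k)}\big)\Big(X_{i1}^{(k)}/N_{i1}^{(k)}-X_{i2}^{(k)}/N_{i2}^{(k)}\Big),
\]
which is read as zero when $\omega=0$. Stacking the nodes gives a vector $Y_i\in\mathbb R^D$, where $D=\sum_k(d_k-1)$, with Euclidean norm $|Y_i|\le\sqrt{2K}$.

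Node $k$ is called \emph{null} if $\Exp Y_i^{(k)}=0$ for all $i$. Under the PairMN model this holds whenever $\pi_1^{(k)}=\pi_2^{(k)}$. Nothing is assumed about the dependence between nodes. Unless stated otherwise, the subjects may have different distributions, and in particular different sequencing depths.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. The density of $\cN(0,a)$ is $\phi_a$, with $\phi=\phi_1$, and $\Phi$ is the standard normal distribution function. Matrices are ordered in the positive semidefinite sense, and $\|\cdot\|$ is the operator norm. Two distributions are \emph{within $\delta$} if the probabilities they give to any event differ by at most $\delta$.

\subsection{A distribution of subject weights}

Each subject will enter the estimator with a random weight $g$. In return, $v$ times its outer product will be removed from the covariance of an added Gaussian noise. A subject with vector $y$ then multiplies the characteristic function at $u$ by $\exp(\mathrm{i}gs+vs^2/2)$, where $s=u^\top y$. If the average of this factor were $1+\mathrm{i}s$, only the mean of $y$ would matter. The next lemma gives a usable form of this property.

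\begin{lemma}\label{lem:weights}
There is an absolute constant $c_0>0$ with the following property. For $0<\eta\le1/20$ and $\varepsilon=c_0\eta$, there is a random pair $(g,v)$ with $v\ge1$ such that:
\begin{enumerate}
\item[(a)] $\Prob\{(g,v)=(1,1)\}\ge1-C\eta^3$ and $\Exp\big(ve^{\varepsilon^2v/4}\big)\le1+\eta$.
\item[(b)] For every $L\ge2/\varepsilon^2$, the signed measure $\nu_L$ defined by
\begin{equation}\label{eq:weights}
\{\phi_L(z)-\phi_L'(z)\}\,dz=\Exp\big[\cN(g,L-v)(dz)\,;\,v\le L\big]+\nu_L(dz)
\end{equation}
satisfies $\int e^{\varepsilon|z|/4}\,|\nu_L|(dz)\le Ce^{-\varepsilon^2L/8}$.
\end{enumerate}
\end{lemma}

The distribution of $(g,v)$ is given explicitly in the Appendix. It depends only on $\eta$.

\section{Gaussian Reduction of the Mean Difference}\label{sec:reduction}

In this section $Y_1,\dots,Y_n$ are any independent vectors in $\mathbb R^D$ with $|Y_i|\le B$. Choose $0<\eta\le1/20$ and a ridge parameter $\rho>0$, and set
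\[
m=(1-2\eta)n,\qquad L=\frac{\eta n\rho}{8B^2},\qquad R=\frac{\eta^3n\rho}{B^2}.
\]
The estimator is computed in three steps.
\begin{enumerate}
\item Assign each subject independently to a pilot sample with probability $\eta$. Let $\bar Y_0$ be the pilot mean, or zero if the pilot is empty. Put $y_i=Y_i-\bar Y_0$ and $\Sh=(\eta n)^{-1}\sum_{\rm pilot}y_iy_i^\top$. Using only the pilot, choose any matrix
\begin{equation}\label{eq:Gamma}
\Gamma\succeq(1+12\eta)(\Sh+\rho I).
\end{equation}
\item Start from $s=0$ and $\Omega=m^2\Gamma/n$, and run a Poisson clock of rate one on $[0,m]$. Between arrivals, $s$ moves with velocity $\bar Y_0$. At an arrival, take the next unused non-pilot subject $i$ and an independent copy $(g_i,v_i)$ of $(g,v)$. If $v_i>L$, stop. Otherwise update
\[
s\leftarrow s+g_iy_i,\qquad \Omega\leftarrow\Omega-v_iy_iy_i^\top .
\]
Stop also at time $m$, when no non-pilot subject remains, or when the smallest eigenvalue of $\Omega$ falls below $\eta n\rho$.
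\item Draw $G\sim\cN(0,\Omega)$ and return $\tth=(s+G)/m$.
\end{enumerate}
Initially $\Omega\succeq n\rho I$, and one update removes at most $4LB^2I=\eta n\rho I/2$. Hence $\Omega$ is always positive definite. Write
\begin{equation}\label{eq:delta}
\delta_*=C(n+D)e^{-cR}+e^{-\eta^2n/2},
\end{equation}
with $C$ large enough and $c$ small enough for the results below.

\begin{theorem}\label{th:main}
\begin{enumerate}
\item[(a)] Let $J$ be any set of coordinates on which all the $Y_i$ have the same mean $\theta_J$. The total variation distance between the conditional distribution of $\tth_J$ given the pilot and
\[
\cN(\theta_J,\ \Gamma_{JJ}/n)
\]
has expectation at most $\delta_*$. If $\theta_J=0$, the last term of \eqref{eq:delta} can be omitted.
\item[(b)] If the $Y_i$ are identically distributed with covariance $\Sigma$, then with probability at least $1-\delta_*$,
\[
(1-2\eta)(\Sigma+\rho I)\preceq\Sh+\rho I\preceq(1+2\eta)(\Sigma+\rho I).
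\]
\end{enumerate}
\end{theorem}

The set $J$ need not be known. By part (b), $\Gamma$ can be close to the true covariance when $\eta$ and $\rho$ are small.

As an example, consider identically distributed vectors in $[-1,1]^K$ with covariance at most $2I$, where $K\le n$. Take $\eta=1/20$, $\rho=1$ and $\Gamma=\max\{6,\,1.6(\|\Sh\|+1)\}I$. Then $\tth$ is within $Cne^{-cn/K}$ of $\cN(\theta,6I/n)$. No estimator has an exponent of larger order.

\begin{proposition}\label{prop:exp}
Let $n\ge2$, $K\le n$ and $\gamma>0$. Suppose that a randomized estimator based on $n$ independent, identically distributed vectors in $[-1,1]^K$ is within $\delta$ of $\cN(\theta,\gamma I/n)$ for every distribution with mean $\theta$ and covariance at most $2I$. Then $\delta\ge\Phi\big(-3\sqrt{\gamma n/K}\big)/10$.
\end{proposition}

On coordinates with mean zero, the error can be removed entirely if the dimension is smaller. Let $\Lambda\in\mathbb R^D$ be independent of everything else, with independent Laplace coordinates of scale $\sqrt{\eta\rho/n}$.

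\begin{theorem}\label{th:exact}
Suppose $D\le cR$. There is a randomized estimator $\tex$, using the same pilot and the same $\Gamma$, with the following properties.
\begin{enumerate}
\item[(a)] For every set $J$ of coordinates on which all the $Y_i$ have mean zero, the conditional distribution of $\tex_J$ given the pilot is exactly $\cN(0,\Gamma_{JJ}/n)$ convolved with the distribution of $\Lambda_J$.
\item[(b)] The vectors $\tex$ and $\tth+\Lambda$ can be coupled so that they differ with probability at most $\delta_*$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{th:main} is not a central limit theorem for the sample mean. The few subjects with $(g_i,v_i)\ne(1,1)$ cancel the skewness and the higher moments of all the others, although none of these moments is estimated.
\end{remark}

\section{Analysis of Count Data on a Taxonomic Tree}\label{sec:tree}

\subsection{Global tests and identification of subtrees}

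Take $B^2=2K$ and let $\Gamma$ be block diagonal, with one block $\Gamma_k$ for each node. If $\Delta$ is the block diagonal part of $\Sh+\rho I$, one choice satisfying \eqref{eq:Gamma} is
\begin{equation}\label{eq:block}
\Gamma=(1+12\eta)\,\big\|\Delta^{-1/2}(\Sh+\rho I)\Delta^{-1/2}\big\|\,\Delta .
\end{equation}
Let $\tth_k$ be the block of $\tth$ for node $k$, and let $p_k$ be the upper $\chi^2_{d_k-1}$ tail probability of $n\tth_k^\top\Gamma_k^{-1}\tth_k$.

\begin{corollary}\label{cor:valid}
The following statements hold under any dependence between nodes.
\begin{enumerate}
\item[(a)] The $p$-values of the null nodes are jointly within $\delta_*$ of independent uniform variables. Under the global null, the tests of Fisher and Wilkinson therefore have size within $\delta_*$ of the nominal level.
\item[(b)] If the $Y_i$ have a common mean, the Benjamini--Hochberg procedure at level $\alpha$ has false discovery rate at most $\alpha+\delta_*$.
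\item[(c)] Suppose $D\le cR$. Replace $\tth$ by $\tex$ and compute the tail probabilities under the distribution in Theorem \ref{th:exact}(a). Then the null $p$-values are exactly independent and uniform.
\end{enumerate}
\end{corollary}

\subsection{Power of the node tests}

For identically distributed subjects, let $\Sigma_{kk}$ be the covariance of $Y_i^{(k)}$ and let $\Delta_0$ be the block diagonal part of $\Sigma$. Put $\kappa=\|\Delta_0^{-1/2}\Sigma\Delta_0^{-1/2}\|$. Then $\kappa\ge1$, with equality when the nodes are uncorrelated.

\begin{corollary}\label{cor:power}
Suppose that the subjects are identically distributed, that the eigenvalues of all the $\Sigma_{kk}$ are bounded away from zero, and that $K\log(n+D)=o(n)$. Then $\eta,\rho\to0$ can be chosen so that $\delta_*$ decreases faster than every power of $n$ and the choice \eqref{eq:block} satisfies
\[
\max_k\big\|\kappa^{-1}\Sigma_{kk}^{-1/2}\Gamma_k\Sigma_{kk}^{-1/2}-I\big\|\to0\quad\text{in probability.}
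\]
If also $KD=o(n)$, the parameters can be chosen so that $D\le cR$ for large $n$.
\end{corollary}

Thus the test at node $k$ has noncentrality $\{1+o_P(1)\}\,n\theta_k^\top\Sigma_{kk}^{-1}\theta_k/\kappa$. For uncorrelated nodes, this is the noncentrality of Hotelling's test applied to $Y_1^{(k)},\dots,Y_n^{(k)}$. In the exact version, the Laplace noise has variance $2\eta\rho/n=o(1/n)$, which is negligible at nodes of bounded degree. For such trees, protection against arbitrary dependence is asymptotically free when the nodes are in fact uncorrelated. This holds for $K=o(n/\log n)$, and for $K=o(\sqrt n)$ in the exact version.

\section{The Largest Tree That Admits Independent Tests}\label{sec:limit}

The two orders above are now shown to be limits for every method based on the counts. Consider a root with $K$ binary children, which are the nodes to be tested. Every sample has the same depth $N\ge K$, and the subcomposition at the root is uniform and nonrandom. At child $k$,
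\[
P_{i1}^{(k)}=\big(\tfrac12+\tfrac14\xi_{ik},\ \tfrac12-\tfrac14\xi_{ik}\big),\qquad P_{i2}^{(k)}=\big(\tfrac12,\tfrac12\big),
\]
where $\xi_1,\dots,\xi_n$ are independent vectors in $[-1,1]^K$. Given these vectors, all reads are drawn independently. A randomized vector $(p_1,\dots,p_K)$ computed from the counts is called \emph{$\delta$-independent} if, for all distributions of the $\xi_i$, its null coordinates are jointly within $\delta$ of independent uniform variables.

Power is measured in a favorable case. Under $\Prob_h$, all the $\xi_{ik}$ are independent signs with $\Exp\xi_{ik}=h_k$. Let $\omega$ be the indicator that both totals are positive. Then $\Exp_hY_i^{(k)}=\mu h_k$, and $Y_i$ has covariance $\sigma^2I$ under $\Prob_0$. Since $N\ge K$, both $\mu$ and $\sigma$ lie between positive absolute constants. Fix $\alpha\in(0,1)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$. The \emph{efficiency} of $(p_1,\dots,p_K)$ is
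\[
e=\left(\frac{K^{-1}\sum_k\partial_{h_k}\Prob_h(p_k\le\alpha)\big|_{h=0}}{\sqrt n\,\phi(z_\alpha)\,\mu/\sigma}\right)_{\!+}^{2}.
\]
The denominator is the asymptotic slope of the power function of the one-sided $z$-test that uses all $n$ subjects. Thus $e$ is a Pitman efficiency, with the slopes averaged over the nodes. Let $e^*(n,K,\delta)$ be its supremum over all $\delta$-independent vectors.

\begin{theorem}\label{th:limit}
Let $1\le K\le n$, $0\le\delta\le1$ and $M=\min\{K,\log(n/\delta)\}$, with $M=K$ when $\delta=0$. There are constants $c_\alpha,C_\alpha,n_\alpha>0$, depending only on $\alpha$, such that for $n\ge n_\alpha$,
\[
c_\alpha\min\Big\{1,\frac n{KM}\Big\}\ \le\ e^*(n,K,\delta)\ \le\ C_\alpha\Big(\min\Big\{1,\frac n{KM}\Big\}+\delta\Big).
\]
If $KM=o(n)$, then $\liminf e^*\ge1$. If $\delta\le n^{-3}$, the upper bound holds even when $\delta$-independence is required only for identically distributed subjects.
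\end{theorem}

In particular, asymptotic independence ($\delta\to0$) is compatible with full efficiency when $K\log n/n\to0$, and it forces the efficiency to zero when $K\log n/n\to\infty$. For exact independence the transition is at $K\asymp\sqrt n$. Beyond that point the effective sample size $ne^*$ has order $(n/K)^2$, the square of the size obtained by dividing the subjects among the nodes.

\section{Discussion}\label{sec:discuss}

The independence of node $p$-values has usually been derived from a model for the whole tree. The results here show that it can be built into the test, using only independence of subjects and boundedness of proportions. Theorem \ref{th:main} also has uses beyond independence. Taking equality in \eqref{eq:Gamma} retains the correlations and avoids the factor $\kappa$. When the subjects have a common mean, any procedure for a Gaussian vector with known covariance, such as that of \citet{FithianLei}, can then be applied with its error rate increased by at most $\delta_*$.

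There are several limitations. The tests are randomized and the constants have not been optimized. No numerical study is reported, and no claim is made about performance with a few dozen subjects. The factor $\kappa$ is not claimed to be optimal. Exact independence is proved among the null $p$-values, while the false discovery rate bound retains the term $\delta_*$.

The impossibility result in Theorem \ref{th:limit} concerns tests that detect the direction of a change. It does not exclude special constructions for two-sided $p$-values on larger trees. For $\delta>n^{-3}$, its proof uses subjects with different distributions.

\newpage
\section*{Appendix - Proofs}

\textbf{Proof of Lemma \ref{lem:weights}}

For $0\le\varepsilon\le1/2$, let $\psi_\varepsilon$ be the density of $\cN(\varepsilon,1-\varepsilon^2)$. It satisfies $\partial_\varepsilon\psi_\varepsilon=-\psi_\varepsilon'-\varepsilon\psi_\varepsilon''$. Hence its first two derivatives in $\varepsilon$ at zero are $-\phi'$ and $0$. Its first three derivatives in $\varepsilon$ are bounded by $Ce^{-w^2/4}$ at the point $w$. By Taylor's theorem, for an absolute constant $C_0$,
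\[
|\psi_\varepsilon-\phi|(w)\le C_0\varepsilon e^{-w^2/4},\qquad
|\phi-\varepsilon\phi'-\psi_\varepsilon|(w)\le C_0\varepsilon^3e^{-w^2/4}.
\]
Fix an absolute constant $\beta\in(0,\phi(0))$ so small that $r_0(w)=\phi(w)-\beta e^{-w^2/4}$ satisfies $\int_0^\infty r_0(w)we^w\,dw>0$. Put $q=2C_0\varepsilon^3/\beta$, and take $c_0$ so small that $q<1$ and $C_0\varepsilon\le\beta/2$. Define $r$ by
\begin{equation}\label{eq:r}
\phi-\varepsilon\phi'=(1-q)\psi_\varepsilon+qr .
\end{equation}
Then $\int r=1$ and $|r-\phi|(w)\le\beta e^{-w^2/4}$. In particular $r\ge r_0$.

The function $r$ takes negative values, but it becomes a probability distribution after a Brownian motion is stopped. Let $W$ be a Brownian motion started at $w\ne0$, and let $T$ be the first time at which $|W_t|=t$. Then $W_T=\operatorname{sign}(w)T$, and $T$ has the inverse Gaussian density
\[
k(|w|,t)=(2\pi t^3)^{-1/2}e^{-t/2}\,|w|e^{|w|}e^{-w^2/(2t)},\qquad t>0.
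\]
Define $f_\pm(t)=\int_0^\infty r(\pm w)k(w,t)\,dw$. The function $r_0$ is positive on an interval $(0,w_0)$ and negative on $(w_0,\infty)$. Therefore
\[
\int_0^\infty r(\pm w)we^we^{-w^2/(2t)}\,dw\ \ge\ e^{-w_0^2/(2t)}\int_0^\infty r_0(w)we^w\,dw\ >\ 0 .
\]
Thus $f_\pm>0$. Also $\int(f_++f_-)=\int r=1$, and $f_\pm(t)\le Ce^{-t/2}$ for $t\ge1$.

With probability $1-q$, set $(g,v)=(1,1)$. Otherwise draw a sign and a time $t$ from the joint density $f_\pm(t)$, and set
\[
(g,v)=\big(\pm t/\varepsilon,\ (1+t)/\varepsilon^2\big).
\]
Then $\Exp(ve^{\varepsilon^2v/4})\le e^{\varepsilon^2/4}+Cq\varepsilon^{-2}\le1+C\varepsilon$. This proves (a) if $c_0$ is small enough.

For (b), put $t_*=\varepsilon^2L-1\ge1$ and convolve \eqref{eq:r} with $\phi_{t_*}$. By the strong Markov property, as signed measures,
\[
r*\phi_{t_*}=\sum_\pm\int_0^{t_*}\cN(\pm t,t_*-t)f_\pm(t)\,dt+\int r(w)\,\Prob_w(W_{t_*}\in\cdot\,,\ T>t_*)\,dw .
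\]
Dividing the space variable by $\varepsilon$ gives \eqref{eq:weights}, with $\nu_L$ equal to $q$ times the rescaled last term. The formula for $k$ gives $\int|r(w)|\Prob_w(T>t_*)\,dw\le Ce^{-t_*/2}$. Moreover, $\int|r(w)|\Exp_we^{|W_{t_*}|/2}\,dw\le Ce^{t_*/8}$. By the Cauchy--Schwarz inequality,
\[
\int e^{\varepsilon|z|/4}\,|\nu_L|(dz)\le Ce^{-3t_*/16}\le Ce^{-\varepsilon^2L/8}. \tag*{$\square$}
\]

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:main}}

Note that $\varepsilon^2L=c_0^2R/8$. It may be assumed that $\varepsilon^2L\ge2$, since otherwise the first term of $\delta_*$ exceeds one.

\emph{An exact identity.} Condition on the pilot. Extend $\theta_J$ by zeros to a vector $\theta$. For a bounded measurable function $f$ of the coordinates in $J$, put $U(w,\Omega)=\int f\,d\cN(w,\Omega)$. Suppose $\Omega\succeq\eta n\rho I$ and $|y|\le2B$. Integrating the function $z\mapsto U(w+zy,\Omega-Lyy^\top)$ against \eqref{eq:weights} gives
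\begin{equation}\label{eq:step}
U(w,\Omega)+y^\top\nabla_wU(w,\Omega)=\Exp\big[U(w+gy,\Omega-vyy^\top);v\le L\big]+\mathcal E(w,\Omega,y),
\end{equation}
where $\mathcal E(w,\Omega,y)=\int U(w+zy,\Omega-Lyy^\top)\,\nu_L(dz)$.

For later use, add to Step 2 an independent exponential clock of rate $\varpi\ge0$ that stops the run. The estimator $\tth$ corresponds to $\varpi=0$. Call the run \emph{killed} if it is stopped by this clock or by a draw $v_i>L$. Let $\tau$ be the time at which the run ends for any reason. Put $w_t=s_t+(m-t)\theta$, and let $y(t)$ be the centered vector of the next unused subject.

Consider the process $U(w_t,\Omega_t)$, set to zero upon killing, in the filtration that reveals each subject at its arrival. Before $\tau$, the function $U$ and its gradient are bounded, and the drift of the process is
\[
(\bar Y_0-\theta)^\top\nabla_wU+\Exp\big[U(w_t+gy,\Omega_t-vyy^\top);v\le L\big]-U-\varpi U .
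\]
Here the expectation is over $(g,v)$ and $y=y(t)$, given the past. The conditional mean of $y(t)$ on $J$ is $(\theta-\bar Y_0)_J$, and $\nabla_wU$ vanishes outside $J$. By \eqref{eq:step} the gradient terms cancel, and the drift equals $-\Exp\,\mathcal E(w_t,\Omega_t,y)-\varpi U$. Dynkin's formula gives
\begin{equation}\label{eq:dynkin}
\begin{split}
U(m\theta,m^2\Gamma/n)={}&\Exp\big[U(w_\tau,\Omega_\tau);\ \text{not killed}\big]\\
&+\Exp\int_0^\tau\big\{\varpi U(w_t,\Omega_t)+\mathcal E(w_t,\Omega_t,y(t))\big\}\,dt .
\end{split}
\end{equation}

Take $\varpi=0$ and $0\le f\le1$. Then $\Exp f(m\tth)=\Exp U(s_\tau,\Omega_\tau)$, and $w_\tau=s_\tau$ when $\tau=m$. The conditional total variation distance in (a) is therefore at most
\[
\Prob(\tau<m\mid\text{pilot})+m|\nu_L|(\mathbb R).
\]
If $\theta_J=0$, then $w_\tau=s_\tau$ always, and the first term can be replaced by the probability of killing. By Lemma \ref{lem:weights}, both $m|\nu_L|(\mathbb R)$ and the probability of killing are at most $Cne^{-cR}$. This proves (a) for $\theta_J=0$. It remains to bound the other two causes of early stopping.

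\emph{Running out of subjects.} This requires the pilot size plus the number of arrivals to reach $n$. The moment generating function of this sum is at most that of a Poisson variable with mean $(1-\eta)n$. Chernoff's bound gives probability at most $e^{-\eta^2n/2}$.

\emph{Running out of covariance.} Two results of \citet{Tropp} are used, for independent symmetric matrices $A_i$ of order $D'$. His Theorem 3.6 states that, for $\lambda>0$,
\begin{equation}\label{eq:master}
\Prob\Big\{\lambda_{\max}\Big(\sum A_i\Big)\ge x\Big\}\le e^{-\lambda x}\operatorname{tr}\exp\Big(\sum\log\Exp e^{\lambda A_i}\Big).
\end{equation}
Next suppose $0\preceq A_i\preceq bI$, and let $A=\sum\Exp A_i$ and $a>0$. The matrix Bernstein inequality (his Theorem 1.4), applied after conjugation by $(A+aI)^{-1/2}$, shows that
\begin{equation}\label{eq:bern}
-\eta(A+aI)\preceq\sum A_i-A\preceq\eta(A+aI)
\end{equation}
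with probability at least $1-2D'\exp\{-\eta^2a/(3b)\}$.

Let $Y_i^+=(Y_i^\top,B)^\top$ and $A_i=\eta^{-1}1\{i\text{ is in the pilot}\}\,Y_i^+Y_i^{+\top}$. Apply \eqref{eq:bern} conditionally on all the data, with $a=n\rho$ and $b=2B^2/\eta$. Evaluate the result at vectors $(u^\top,-z^\top u/B)^\top$ with $|z|\le B$. These have squared norm at most $2|u|^2$. With probability at least $1-2(D+1)e^{-R/6}$, simultaneously for all $|z|\le B$,
\begin{equation}\label{eq:pilot}
(1-\eta)V_z-2\eta n\rho I\preceq\frac1\eta\sum_{\rm pilot}(Y_i-z)(Y_i-z)^\top\preceq(1+\eta)V_z+2\eta n\rho I,
\end{equation}
where $V_z=\sum_{i=1}^n(Y_i-z)(Y_i-z)^\top$. Put $V=V_{\bar Y_0}+n\rho I$. On this event,
\[
V\preceq\frac{1+\eta}{1-\eta}\,n(\Sh+\rho I).
\]

Now condition on the data and the pilot, and attach a pair $(g_i,v_i)$ to every subject. The vectors $u_i=V^{-1/2}y_i$ satisfy $\sum u_iu_i^\top\preceq I$ and $|u_i|^2\le4B^2/(n\rho)$. For $\lambda=\varepsilon^2n\rho/(16B^2)$, Lemma \ref{lem:weights}(a) and the inequality $e^x-1\le xe^x$ give
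\[
\log\Exp\exp(\lambda v_iu_iu_i^\top)\preceq(1+\eta)\lambda u_iu_i^\top .
\]
By \eqref{eq:master}, $\sum v_iy_iy_i^\top\preceq(1+2\eta)V$ except with probability $De^{-\eta\lambda}\le De^{-cR}$. On both events, at all times,
\[
\Omega_t\succeq\Big\{(1-2\eta)^2(1+12\eta)-\frac{(1+2\eta)(1+\eta)}{1-\eta}\Big\}\,n(\Sh+\rho I)\succeq\eta n\rho I,
\]
because $\eta\le1/20$. This completes the proof of (a).

For (b), apply \eqref{eq:bern} to the same $A_i$ without conditioning. This gives \eqref{eq:pilot} with $V_z$ replaced by $n\{\Sigma+(\Exp Y_1-z)(\Exp Y_1-z)^\top\}$. The choice $z=\bar Y_0$ gives the lower bound. The choice $z=\Exp Y_1$ gives the upper bound, since the pilot sum is smallest at $z=\bar Y_0$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:exp}}

Let $P_0$ be uniform on $\{-1,1\}^K$. Let $P_1$ be the mixture that gives weight $1-1/n$ to $P_0$ and weight $1/n$ to the point $\mathbf 1$. Both have covariance at most $2I$, and $P_1^{\otimes n}\ge P_0^{\otimes n}/4$. Let $S$ be the sum of the coordinates of the estimator, multiplied by $\sqrt{n/(\gamma K)}$. Then $S$ is within $\delta$ of $\cN(0,1)$ under $P_0$ and within $\delta$ of $\cN(b,1)$ under $P_1$, where $b=\sqrt{K/(\gamma n)}$. With $x=3/b$, the event $\{S\le-x\}$ gives
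\[
\tfrac14\{\Phi(-x)-\delta\}\le\Phi(-x-b)+\delta\le e^{-xb}\Phi(-x)+\delta\le\tfrac18\Phi(-x)+\delta .
\]
Hence $\delta\ge\Phi(-x)/10$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:exact}}

For small $c$, the condition $D\le cR$ implies $\varepsilon^2L\ge2$. Use the additional clock with $\varpi=C_1e^{-\varepsilon^2L/16}$, where $C_1$ is a large absolute constant. Given the data and the pilot, define the signed measures
\begin{align*}
H_t&=\varpi\,\cN(s_t,\Omega_t)+\int\cN\big(s_t+zy(t),\ \Omega_t-Ly(t)y(t)^\top\big)\,\nu_L(dz),\\
H&=\Exp\Big[\cN(s_\tau,\Omega_\tau)1\{\text{not killed}\}+\int_0^\tau H_t\,dt\ \Big|\ \text{data, pilot}\Big].
\end{align*}
By \eqref{eq:weights}, the total mass of $H_t$ is $\varpi+\Prob(v>L)$, which is the rate of killing. Thus $H$ has total mass one.

Let $\ell$ be the density of $m\Lambda$. It is shown next that $H_t*\ell\ge0$. Write $y=y(t)$. The function $H_t*\ell$ is the convolution of $\cN(s_t,\Omega_t-Lyy^\top)$ with
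\[
x\mapsto\int\ell(x-zy)\,\{\varpi\phi_L(z)\,dz+\nu_L(dz)\}.
\]
Since $\|y\|_1\le2B\sqrt D$ and $D\le cR$,
\[
\Big|\log\frac{\ell(x-zy)}{\ell(x)}\Big|\le\frac{2B\sqrt D\,|z|}{m\sqrt{\eta\rho/n}}\le\frac{\varepsilon|z|}4 .
\]
By Jensen's inequality and Lemma \ref{lem:weights}(b), the integral is at least
\[
\ell(x)\big\{\varpi e^{-\varepsilon\sqrt L/4}-Ce^{-\varepsilon^2L/8}\big\},
\]
which is nonnegative when $C_1$ is large. Hence $H*\ell$ is a probability density for every data set. Draw $m\tex$ from it.

If $\theta_J=0$, then $w_t=s_t$, and the right side of \eqref{eq:dynkin} is the expectation of $\int f\,dH$ given the pilot. The marginal on $J$ of the expectation of $H$ is therefore exactly $\cN(0,m^2\Gamma_{JJ}/n)$. Convolving with $\ell$ proves (a).

The conditional distributions of $m\tex$ and $m(\tth+\Lambda)$ share the component that comes from runs that are not killed. This component has mass at least $1-m\{\varpi+\Prob(v>L)\}\ge1-Cne^{-cR}$, which proves (b). \hfill$\square$

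\bigskip
\noindent\textbf{Proofs of Corollaries \ref{cor:valid} and \ref{cor:power}}

Under a Gaussian distribution with block diagonal covariance $\Gamma/n$, the $p_k$ are independent and the null ones are uniform, whatever the value of $\Gamma$. Theorem \ref{th:main}(a), with $J$ the coordinates of the null nodes, gives Corollary \ref{cor:valid}(a). Theorem \ref{th:exact}(a) gives (c) in the same way. For (b), let $J$ contain all coordinates. In the Gaussian model the false discovery rate is at most $\alpha$ \citep{BH}, and the false discovery proportion lies in $[0,1]$.

For Corollary \ref{cor:power}, take $\eta=\rho=\{K\log(n+D)/n\}^{1/8}$. Then $R/\log(n+D)\to\infty$ and $\eta^2n\ge n^{3/4}$, so $\delta_*$ decreases faster than every power of $n$. By Theorem \ref{th:main}(b) and the eigenvalue assumption, $\|\Delta_0^{-1/2}\Delta\Delta_0^{-1/2}-I\|\to0$ in probability. For the same reasons, the norm in \eqref{eq:block} is $\{1+o_P(1)\}\{\kappa+O(\rho)\}$. The claim follows because $\kappa\ge1$. If $KD=o(n)$, replace $\log(n+D)$ by $D+\log n$ in the choice of $\eta$ and $\rho$. \hfill$\square$

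\bigskip
\noindent\textbf{Proof of Theorem \ref{th:limit}}

\emph{Attainability.} Here $D=K$ and one may take $B^2=K$. Use $\Gamma=\gamma I$ with $\gamma=(1+12\eta)(\|\Sh\|+\rho)$. Choose $\eta\ge n^{-1/4}$ and $\rho$ so that $R\ge C(M+\log n)$ for a large constant $C$. Use $\tex$ if $M=K$, and $\tth$ otherwise. Let $p_k$ be the upper tail probability of coordinate $k$ under its null distribution. By Theorems \ref{th:main}(a) and \ref{th:exact}(a), these $p$-values are $\delta$-independent. Also $\delta_*\le n^{-6}$ for large $n$.

Let $b_k(t)$ be the probability that $p_k\le\alpha$ when $h_k=t$ and the other coordinates of $h$ vanish. Differentiating the product distribution of the signs gives $|b_k''|\le n^2$. Take $t=n^{-4}$. The distribution of the data is then within $n^{-3}$ of $\Prob_0$. By Theorem \ref{th:main}(b), with probability $1-o(1)$,
\[
\gamma\le\gamma_0:=(1+12\eta)(1+2\eta)(\sigma^2+\rho).
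\]
After division by $\sqrt{\gamma/n}$, the null distribution of a coordinate is $\cN(0,1)$, convolved in the exact case with a Laplace distribution of scale at most $\sqrt\eta$. Its density is Lipschitz with an absolute constant. At the upper $\alpha$ quantile this density is at least some $a_\eta>0$, where $a_\eta\to\phi(z_\alpha)$ as $\eta\to0$. Up to an error $2\delta_*$, the alternative shifts this distribution by $\sqrt n\mu t/\sqrt\gamma$. Consequently,
\[
b_k'(0)\ge\frac{b_k(t)-b_k(0)}t-n^2t\ge\{1-o(1)\}\frac{a_\eta\mu\sqrt n}{\sqrt{\gamma_0}}-Cn^{-2}.
\]
Note that $K(M+\log n)\le2KM+\log^2n$, because $M<\log n$ implies $M=K$. The choice $\eta=1/20$ and $\rho=CK(M+\log n)/n$ gives the stated lower bound on $e^*$. If $KM=o(n)$, both $\eta$ and $\rho$ can tend to zero slowly, which gives $\liminf e^*\ge1$.

\emph{Reduction of the upper bound.} Any procedure based on the counts is a randomized function of $\xi_1,\dots,\xi_n$. Let $\zeta_k=1$ if $p_k\le\alpha$ and $\zeta_k=-1$ otherwise. On the cube $\{-1,1\}^K$, write $S(x)=K^{-1/2}\sum_kx_k$, and let $\circ$ denote the coordinatewise product. Put $S_i=S(\zeta\circ\xi_i)$ and $\bar S=n^{-1}\sum_iS_i$. The score for $h_k$ at zero is $\sum_i\xi_{ik}$, so
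\[
\frac1K\sum_k\partial_{h_k}\Prob_h(p_k\le\alpha)\Big|_{h=0}=\frac n{2\sqrt K}\,\Exp_0\bar S .
\]
Also $|\bar S|\le|\sum_i\xi_i|/n$. Hence
\begin{equation}\label{eq:reduce}
e\le C_\alpha\frac nK(\Exp_0\bar S)_+^2,\qquad \Exp_0\bar S^2\le\frac Kn .
\end{equation}
In particular $e\le C_\alpha$. It remains to bound $\Exp_0\bar S$.

\emph{A random null distribution.} Form a $4\times K$ array whose columns are independent and uniform on the six sign vectors with sum zero. Let $Q$ be the empirical distribution of its rows. Every $Q$ has mean zero, and a row $\xi$ drawn from $Q$ is marginally uniform on the cube. Given $\xi$, each other row has independent coordinates with mean $-\xi/3$.

For a function $f$ on the cube, let $\cT_af(x)$ be its expectation under independent signs with mean $ax$. This operator multiplies a multilinear monomial of degree $j$ by $a^j$, and
\begin{equation}\label{eq:Q}
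\Exp\Big(\int f\,dQ\ \Big|\ \xi\Big)=\tfrac14\big(f+3\cT_{-1/3}f\big)(\xi).
\end{equation}

\emph{A test function.} In this step, expectations refer to the uniform distribution on the cube. For $1\le u\le\sqrt K$, define
\[
w=\frac{1\{S\le-u\}}{\Exp(|S|;\,S\le-u)},\qquad \psi=S+w-\Exp w,\qquad A=\max w .
\]
Then $\Exp w\le1/u$ and $\Exp(wS)=-1$. So $\psi$ is symmetric, has no terms of degree zero or one, and satisfies
\begin{equation}\label{eq:psi}
\psi\ge S-1/u .
\end{equation}
The binomial tail bound $\Prob(S\le-u)\ge e^{-Cu^2}$ holds for $1\le u\le\sqrt K$. For $u\le c\sqrt K$ it is a special case of \citet{MS}, and otherwise it follows from $\Prob(S=-\sqrt K)=2^{-K}$. Thus $1\le A\le e^{Cu^2}$, and $\Exp\psi^2\le4A^2$.

Define $G=4\sum_{l\ge0}(-3)^l\cT_{(-1/3)^l}\psi$. The series converges because $\psi$ has only terms of degree at least two. Moreover, $\Exp G=0$ and $(G+3\cT_{-1/3}G)/4=\psi$. It is claimed that
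\begin{equation}\label{eq:G}
|G|\le H_0(1+|S|),\qquad H_0=C\{A+\log(2K)\}.
\end{equation}

Let $e_j(x)$ be the elementary symmetric polynomial of degree $j$. For complex $z$,
\[
\Big|\prod_k(1+zx_k)\Big|\le\exp\big(|z|\sqrt K\,|S|+K|z|^2/2\big).
\]
Apply Cauchy's estimate at radius $\sqrt{j/K}/(1+|S|)$ and use $\binom Kj\ge(K/j)^j$. This gives $\binom Kj^{-1/2}|e_j|\le\{5(1+|S|)\}^j$. The functions $\binom Kj^{-1/2}e_j$ form an orthonormal basis of the symmetric functions. Expanding $\psi$ in this basis yields
\[
|\cT_a\psi|\le100Aa^2(1+|S|)^2\qquad\text{when }|a|(1+|S|)\le1/10 .
\]
For every $|a|\le1$, also $|\cT_a\psi|\le|a||S|+A$. In the series for $G$, use the latter bound when $3^l<10(1+|S|)$ and the former otherwise. Since $|S|\le\sqrt K$, this proves \eqref{eq:G}.

Put $F(\zeta,Q)=\int G(\zeta\circ x)\,Q(dx)$. For fixed $\zeta$, it has mean zero and second moment at most $4H_0^2$. By \eqref{eq:Q}, its conditional mean given a row $\xi$ drawn from $Q$ is $\psi(\zeta\circ\xi)$. Since $\cT_aS^2\le1+S^2$, its conditional second moment is at most $CH_0^2\{1+S(\zeta\circ\xi)^2\}$.

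\emph{The case $\delta\le n^{-3}$.} Fix $Q$. Let all the subjects have the distribution $(1-t)P_0+tQ$, where $P_0$ is uniform on the cube and $0\le t\le1$. All nodes are null, so the distribution of $\zeta$ is within $\delta$ of a fixed distribution. The expectation of $F(\zeta,Q)$ is thus a polynomial in $t$ of degree at most $n$ that stays within $2\delta\max|G|$ of a constant. By Markov's inequality for polynomials, its derivative at zero is at most $4n^2\delta\max|G|$.

This derivative is the sum over $i$ of the change in $\Exp F(\zeta,Q)$ when subject $i$ alone is drawn from $Q$. Its average over $Q$ is $\sum_i\Exp_0\psi(\zeta\circ\xi_i)$. By \eqref{eq:psi} and \eqref{eq:G},
\[
\Exp_0\bar S\le1/u+8n\sqrt K\,\delta H_0\le1/u+8\delta^{1/2}H_0 .
\]
If $\delta=0$, take $u=\sqrt K$. Otherwise take $u^2=\min\{K,c\log(1/\delta)\}$, with $c$ so small that $H_0\le C\delta^{-1/4}$. For large $n$ this choice has $u\ge1$. In both cases $\Exp_0\bar S\le C/\sqrt M$, and \eqref{eq:reduce} gives the result. Only identically distributed subjects were used.

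\emph{The case $\delta>n^{-3}$.} Take $u^2=\min\{K,c\log n\}$, with $c$ so small that $H_0\le Cn^{1/16}$. Then $u^2$ is at least a constant multiple of $M$. Draw independent copies $Q_1,\dots,Q_n$ of $Q$, and draw $\xi_i$ from $Q_i$. Marginally the data follow $\Prob_0$. Given the $Q_i$, all nodes are null. Hence the joint distribution of $\zeta$ and $(Q_1,\dots,Q_n)$ is within $\delta$ of one under which $\zeta$ is independent of the $Q_i$. With $F_n=\sum_iF(\zeta,Q_i)$, Chebyshev's inequality gives
\[
\Prob(F_n>n/u)\le\delta+4H_0^2u^2/n .
\]

On the other hand, the $Q_i$ are independent given $(\xi_1,\dots,\xi_n,\zeta)$, and $Q_i$ has its conditional distribution given $\xi_i$. By \eqref{eq:psi}, the conditional mean of $F_n$ is at least $n(\bar S-1/u)$. Its conditional variance is at most $CH_0^2\sum_i(1+S_i^2)$. If $\Xi$ is the matrix with rows $\xi_i$, then $\sum_iS_i^2\le\|\Xi\|^2$. For a matrix of independent signs, $\Exp\|\Xi\|^2\le C(n+K)$ \citep[Theorem 4.4.5]{Vershynin}. A second application of Chebyshev's inequality gives
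\[
\Prob(\bar S>3/u,\ F_n\le n/u)\le CH_0^2u^2/n .
\]
Together these bounds show that $\Prob_0(\bar S>3/u)\le\delta+Cn^{-3/4}$. By \eqref{eq:reduce} and the Cauchy--Schwarz inequality,
\[
\Exp_0\bar S\le\frac3u+\Big\{\frac Kn\big(\delta+Cn^{-3/4}\big)\Big\}^{1/2}.
\]
Thus $e\le C_\alpha\{n/(KM)+\delta+n^{-3/4}\}$. The last term is absorbed by the first, because $KM\le4n\log n$. \hfill$\square$

\end{document}
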